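# Boundary Damping and Trapped Modes in the Training of Inf–Sup Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian of an inf–sup neural network is bilinear inside the domain, so descent–ascent with exact gradients dissipates error only at the boundary. We ask whether the error gets there. For Poisson and screened Poisson problems, and a class of infinitely wide two-layer networks, the answer depends on the collocation density $a$, which acts as a refractive medium. Let the dual kernel have spectral decay $|\xi|^{-2p}$. For uniform sampling on any bounded Lipschitz domain, we prove that the optimization gap of the $n$-th iterate is $O(n^{-p/(2p+2)})$. The exponent is within $1/(d+2)$ of the best possible one. On smooth domains the same rate holds for generic densities with $2p+x\cdot\nabla\log a>0$. If a radial density reverses this inequality anywhere, error modes are trapped. The worst-case rate is then at best logarithmic, and a generic smooth solution is learned at no algebraic rate. For Gaussian sampling on a ball this gives an exact critical variance.

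## 1. Introduction

Neural networks provide mesh-free approximations of partial differential equations (PDEs) in dimensions where grids are too expensive. Most solvers minimize a squared residual. The inf–sup networks of Huo and Liu [10] and Chen and Liu [6] instead minimize the boundary mismatch alone. They impose the equation through a Lagrange multiplier, represented by a second network.

Chen and Liu bound the squared error of an iterate by $C(I_{NN}+I_{MC}+I_{GP})$. They estimate the approximation error $I_{NN}$ and the sampling error $I_{MC}$, while the optimization gap $I_{GP}$ remains in their final bound.

It is not evident that this gap tends to zero. Alternating descent–ascent oscillates forever on a bilinear function, and the only part of this Lagrangian with curvature lives on the boundary. This suggests the question studied here.

> Does the training error of an inf–sup network travel to the boundary, and how long does it take?

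We show that the error behaves like a wave whose rays are bent by the sampling density. A change of density leaves the PDE and the saddle point unchanged, but it can destroy an algebraic convergence rate.

### 1.1. Related work

**Saddle-point PDE solvers.** Liu, Osher and Li [15] prove convergence estimates for a preconditioned primal–dual flow with a quadratic regularization of the multiplier. Cao et al. [5] derive residual-energy laws for adversarial training in the kernel regime. Neither gives a rate for the plain iteration of [6, 10].

**Descent–ascent with partial damping.** The last iterate of alternating descent–ascent need not converge in bilinear games [2, 16]. The closest earlier work is by Wang and Chizat [20]. In finite dimensions, they characterize local convergence by the absence of undamped eigenvectors and estimate rates for random couplings. Theorem 2 below is the analogue of their criterion. Our task is to verify it, quantitatively, for an infinite-dimensional coupling prescribed by a PDE.

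Primal–dual methods have also been interpreted as wave equations damped throughout the domain [4], and as port-Hamiltonian systems with strongly or strictly convex cost [8, 11]. Our cost is constant along every direction with zero trace.

**Stabilization of waves.** The role of rays in boundary stabilization is classical [3, 14, 17], and monotonicity of radius times refractive index is the non-trapping condition of Herglotz [9]. Those results concern differential operators, whereas ours is compact and nonlocal. We borrow the dilation multiplier from that theory, and the passage from observability to resolvent bounds from [1, 7].

### 1.2. Problem Formulation and Inf–Sup Framework

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $\lambda\ge0$. Consider

$$
\mathcal Fu:=\lambda u-\Delta u=f\ \text{ in }\Omega,\qquad \mathcal Bu:=u|_{\partial\Omega}=g .
$$

As in [6, §4.3], the boundary mismatch is measured in $P=H^{1/2}(\partial\Omega)$ with the Gagliardo norm. Interior points are drawn with density proportional to a positive function $a\in C^\infty(\overline\Omega)$, which we do not normalize. The expected loss is

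$$
\mathcal L(\tilde u,v)=\tfrac12\|\mathcal B\tilde u-g\|_P^2+\int_\Omega(\mathcal F\tilde u-f)\,v\,a\,dx .
$$

Its saddle point is $(u,0)$ for every $a$. Uniform sampling is the case $a\equiv1$.

To isolate $I_{GP}$, we use exact integrals and infinitely wide networks with fixed hidden layers. We run Algorithm 1 of [6] from zero, with one ascent step and one descent step per epoch and a constant learning rate.

### 1.3. Theoretical Foundations

Besides standard Sobolev and elliptic theory, we use four published results.

**(F1)** Let $T$ be a power-bounded operator on a complex Hilbert space whose spectrum meets the unit circle only at $1$. Then $\|T^n(I-T)\|\to0$ [13]. If also $\|(e^{i\alpha}-T)^{-1}\|=O(|\alpha|^{-s})$ as $\alpha\to0$, with $s\ge1$, then $\|T^n(I-T)\|=O(n^{-1/s})$ [18, Theorem 3.10].

**(F2)** Under an analytic self-adjoint perturbation depending on one real parameter, an isolated eigenvalue of finite multiplicity splits locally into analytic branches with analytic eigenprojections [12, Chapters II and VII].

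**(F3)** Let $Y$ be a spherical harmonic of degree $\ell$. A radial Fourier multiplier acts on $r^\ell\phi(r)Y$ as it acts on the radial function $\phi$ in dimension $d'=d+2\ell$. In that dimension, for $0<2q<s<d'$,

$$
(-\Delta)^{-q}r^{-s}=4^{-q}\,\frac{\Gamma(\frac s2-q)\,\Gamma(\frac{d'-s}2)}{\Gamma(\frac s2)\,\Gamma(\frac{d'-s}2+q)}\;r^{2q-s}.
$$

These are Bochner's relation and the Riesz composition formula [19, Chapters III and V].

**(F4)** Let $\operatorname{Op}$ denote Weyl quantization with parameter $\hbar\to0$, applied to symbols that are uniformly bounded together with each derivative. These operators are uniformly bounded on $L^2$, and $\operatorname{Op}(q_1)\operatorname{Op}(q_2)=\operatorname{Op}(q_1q_2)+O(\hbar)$. If $q\ge c>0$, then $\operatorname{Op}(q)\ge c/2$ for small $\hbar$ [21, Chapter 4].

### 1.4. Main Contributions

- We prove that uniform sampling leaves no mode undamped, whatever the shape of the domain. The same holds for generic densities (Theorem 4).
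- We prove the last-iterate bound $I_{GP}(n)\le Cn^{-p/(2p+2)}$ for uniform sampling and for generic non-trapping densities (Theorem 6). The exponent cannot be raised to $1/2$ (Theorem 9).
- We prove a lower bound of order $(\log n)^{-2p}$ for trapping densities (Theorem 8). For radial densities on a ball, the trapping and non-trapping conditions are complementary up to the borderline case (see Theorem 10).

### 1.5. Organization of the Paper

Section 2 rewrites training as a damped oscillation, and Section 3 decides when it converges. Sections 4 and 5 give upper and lower bounds on the rate. Section 6 discusses the scope of the results. One coercivity estimate is proved in the appendix.

## 2. Problem Setup and Reformulation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ pairing and norm, and $\|\cdot\|_s$ for the norm of $H^s(\mathbb R^d)$. The Fourier transform is unitary. Constants may depend on $\Omega$, $\lambda$, $a$, the networks and the learning rate.

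### 2.1. Networks and Representative Examples

Let $\pi$ be the law of the hidden parameters. For output weights $\theta,\tau\in L^2(\pi)$, put

$$
u_\theta(x)=\int\theta(w,b)\,\sigma(w\cdot x+b)\,d\pi(w,b),\qquad v_\tau=\mathcal Fu_\tau .
$$

The dual network thus has neurons $\lambda\sigma-|w|^2\sigma''$. It represents differences of primal residuals exactly, which is the role that the error decomposition of [6] assigns to it.

We assume that the kernel is stationary and isotropic:

$$
\int\sigma(w\cdot x+b)\,\sigma(w\cdot x'+b)\,d\pi=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}\rho(|\xi|)\,d\xi\qquad(x,x'\in\Omega),
$$

with $\rho(|\cdot|)\in L^1(\mathbb R^d)$. Set $\mu(r)=\lambda+r^2$. Then $k=\mu^2\rho$ is the spectral density of the dual kernel. We identify radial functions with their profiles. The following assumption holds throughout.

**(A1)** The function $k\in C^1(0,\infty)$ is strictly decreasing, and $k(r)\asymp-rk'(r)\asymp r^{-2p}$ for $r\ge1$, where $p>d/2$ and $p\ge3$.

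It implies that $\mu^{-2}=\rho/k$ is locally integrable, so $d\ge5$ when $\lambda=0$. For rates under nonuniform sampling we also use a second assumption.

**(A2)** We have $k(r)=\Gamma(p)^{-1}\int_0^\infty e^{-tr^2}t^{p-1}\vartheta(t)\,dt$, with $0\le\vartheta\le1$ and $\vartheta(0+)=1$.

Take $\sigma$ to be a suitable multiple of $\cos$, with $b$ uniform on $[0,2\pi]$ and $w$ of density proportional to $\rho$. Both assumptions hold in the following cases.

- **Poisson equation, $d\ge5$.** Let $w$ be a uniform direction times a scalar Student variable, so that $\rho=r^{1-d}(1+r^2)^{-q}$ with $q\ge3$. Then $k=r^{5-d}(1+r^2)^{-q}$, $2p=d-5+2q$ and $e^{-t}\le\vartheta\le1$.
- **Screened Poisson equation, $\lambda>0$, $d\ge2$.** Let $w$ be a multivariate Student variable, so that $\rho=\mu^{-p-2}$. Both kernels are Matérn kernels, and $\vartheta=e^{-\lambda t}$.

Let $\mathcal H$ be the space of primal networks on $\Omega$, normed by the least $L^2(\pi)$ norm of the weights, with inner product $\langle\cdot,\cdot\rangle$. It consists of the restrictions of functions with $\int|\hat u|^2/\rho<\infty$. The part of such a function with $|\xi|\le1$ is smooth, so $\mathcal H=H^{p+2}(\Omega)$ with equivalent norms. We assume that the solution $u$ lies in $\mathcal H$.

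Functions $\beta\in L^2(\Omega)$ are extended by zero. Compact support gives $\sup_{|\xi|\le1}|\hat\beta|\le C_s\|\beta\|_{-s}$ for every $s$. Hence the adjoint of $\mathcal F:\mathcal H\to L^2(\Omega)$ satisfies

$$
\mathcal F^*\beta=(k/\mu)(D)\beta\big|_\Omega,\qquad \|\mathcal F^*\beta\|_{\mathcal H}^2=\int k|\hat\beta|^2\asymp\|\beta\|_{-p}^2. \tag{2.1}
$$

### 2.2. Reformulation as a Damped Oscillation

The operator $A=\mathcal F^*a\mathcal F$ is compact and nonnegative on $\mathcal H$, and $\mathcal B:\mathcal H\to P$ is compact. Gradient steps in the output weights are gradient steps in $\mathcal H$. Write the iterates as $u_n=u+e_n$ and $v_n=\mathcal Fy_n$. The algorithm becomes

$$
y_{n+1}=y_n+\eta Ae_n,\qquad e_{n+1}=e_n-\eta\,(Ay_{n+1}+\mathcal B^*\mathcal Be_n), \tag{2.2}
$$

with $(e_0,y_0)=(-u,0)$. We abbreviate this as $z_{n+1}=Tz_n$, and complexify when discussing spectra.

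Fix $\eta>0$ with $\eta(\|A\|+\|\mathcal B\|^2)\le\frac14$. Then $T-I$ is compact and $\|T-I\|\le\frac12$. For $\|u\|_{\mathcal H}\le1$ define

$$
I_{GP}(n)=\sup_{\|y\|_{\mathcal H}\le3}\mathcal L(u_n,\mathcal Fy)-\inf_{\|\tilde u\|_{\mathcal H}\le3}\mathcal L(\tilde u,v_n),\qquad
\mathcal E_n=\|u_n-u\|_{H^1(\Omega)}^2+\|\mathcal Fu_n-f\|^2 .
$$

The first quantity is the gap of [6] for bounded parameter sets. By the next lemma, these sets contain all iterates.

We add a boundary correction to the invariant of alternating descent–ascent [2]:

$$
E(e,y)=\|e\|_{\mathcal H}^2+\|y\|_{\mathcal H}^2+\eta\operatorname{Re}\langle Ae,y\rangle-\tfrac\eta2\|\mathcal Be\|_P^2 .
$$

The choice of $\eta$ gives $\frac78\|z\|_{\mathcal H}^2\le E(z)\le\frac98\|z\|_{\mathcal H}^2$.

**Lemma 1.** *Let $z=(e,y)$, $\mathsf g\in P$ and $(e^+,y^+)=Tz+(\eta\mathcal B^*\mathsf g,0)$. Then*

$$
E(e^+,y^+)-E(e,y)=-\tfrac\eta2\|\mathcal B(e+e^+)\|_P^2+\eta\operatorname{Re}\,(\mathsf g,\mathcal B(e+e^+))_P\le\tfrac\eta2\|\mathsf g\|_P^2. \tag{2.3}
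$$

*In particular $\|T^n\|^2\le9/7$. Moreover, for $\|u\|_{\mathcal H}\le1$,*

$$
c\,\mathcal E_n\le I_{GP}(n)\le C\,\|T^n(I-T)\|. \tag{2.4}
$$

*Proof.* Pair the update of $y$ with $y+y^+$ and the update of $e$ with $e+e^+$, and add the real parts. The terms containing $A$ sum to $\eta\operatorname{Re}(\langle Ae,y\rangle-\langle Ae^+,y^+\rangle)$. Then (2.3) follows from

$$
2\operatorname{Re}\,(\mathcal Be,\mathcal B(e+e^+))_P=\|\mathcal B(e+e^+)\|_P^2+\|\mathcal Be\|_P^2-\|\mathcal Be^+\|_P^2 .
$$

Taking $\tilde u=u$ gives $I_{GP}(n)\ge\frac12\|\mathcal Be_n\|_P^2+3\|Ae_n\|_{\mathcal H}$. Also $\|\mathcal Fe_n\|^2\le C\langle Ae_n,e_n\rangle\le C\|Ae_n\|_{\mathcal H}$. The $H^1$ stability of the Dirichlet problem now gives the left inequality in (2.4).

Since $\mathcal L$ is convex–concave,

$$
I_{GP}(n)\le6\|Ae_n\|_{\mathcal H}+6\|Ay_n+\mathcal B^*\mathcal Be_n\|_{\mathcal H}\le C\|(T-I)z_n\|_{\mathcal H},
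$$

which gives the right inequality. ∎

## 3. Convergence of the Algorithm

### 3.1. Undamped Modes

Call the density $a$ *resonant* if $Ae=\omega e$ and $\mathcal Be=0$ for some $\omega>0$ and $e\ne0$.

**Theorem 2.** *If $a$ is not resonant, then the spectrum of $T$ meets the unit circle only at $1$, and $I_{GP}(n)\to0$ uniformly for $\|u\|_{\mathcal H}\le1$. If $a$ is resonant, then $u_n$ fails to converge for some $u$.*

*Proof.* Since $T$ is real and $\|T-I\|\le\frac12$, it suffices to consider $e^{i\alpha}$ with $0<\alpha\le\pi/2$. Let $(e^{i\alpha}-T)z=r=(r_1,r_2)$ with $z=(e,y)$. Put $\omega=\frac2\eta\sin\frac\alpha2$ and $\tilde y=e^{i\alpha/2}y$. Then

$$
i\omega\tilde y-Ae=r_2/\eta,\qquad i\omega e+A\tilde y=e^{-i\alpha/2}\,(r_1/\eta+Ar_2-\mathcal B^*\mathcal Be).
$$

Both $(A-\omega)(e+i\tilde y)$ and $(A+\omega)(e-i\tilde y)$ are linear combinations of the two left sides. Since $A\ge0$, we obtain

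$$
\|(A-\omega)e\|_{\mathcal H}+\omega\|e-i\tilde y\|_{\mathcal H}\le C\,(\|r\|_{\mathcal H}+\|\mathcal Be\|_P). \tag{3.1}
$$

Applying (2.3) with $\mathsf g=0$ and $Tz=e^{i\alpha}z-r$ gives

$$
\|\mathcal Be\|_P^2\le C\,\|r\|_{\mathcal H}\,(\|z\|_{\mathcal H}+\|r\|_{\mathcal H}). \tag{3.2}
$$

If $r=0$ and $a$ is not resonant, these two estimates force $z=0$. Every spectral point of $T$ other than $1$ is an eigenvalue, so the first claim follows from (F1) and (2.4).

If $u$ is a real resonant eigenvector, then $e_n=s_nu$ with $s_0=-1$ and $s_{n+1}-2s_n+s_{n-1}=-\eta^2\omega^2s_n$. This sequence oscillates without decay. ∎

### 3.2. A Comparison Identity

We exclude resonance by comparing the Green operator of $\Omega$ with that of $\mathbb R^d$. Let $e\in\mathcal H$ be real, let $\kappa>0$, and let $m$ be a bounded real function. Define

$$
\omega=k(\kappa),\qquad \mu_0=\mu(\kappa),\qquad S=k/\omega,\qquad X=\mu_0/\mu,
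$$

$$
\beta=a\mathcal Fe,\qquad \psi=\omega^{-1}Ae-e,
$$

$$
V=S(D)\beta-\beta/a,\qquad W=X(D)\beta-m\beta,\qquad J=\int_{\mathbb R^d}\hat V\,\overline{\hat W}\,d\xi .
$$

The integral $J$ is real. It converges absolutely because $S$, $X$ and $SX$ are locally integrable and bounded at infinity, while $\hat\beta$, $\widehat{\beta/a}$ and $\widehat{m\beta}$ lie in $L^2\cap L^\infty$.

Let $Q(f_1,f_2)=\int_{\mathbb R^d}(\nabla f_1\cdot\nabla f_2+\lambda f_1f_2)$ and $Q(f_1)=Q(f_1,f_1)$. We use the following auxiliary functions.

- The free potential is $N=\mu(D)^{-1}\beta\in H^2(\mathbb R^d)$.
- The Dirichlet potential $N_0\in H_0^1(\Omega)$ solves $\mathcal FN_0=\beta$ and is extended by zero. We put $h=N-N_0$.
- The function $G\in H^1(\mathbb R^d)$ is an extension of the solution of $\mathcal FG=0$, $\mathcal BG=\mathcal Be$, chosen with $Q(G)\le C\|\mathcal Be\|_P^2$.

**Lemma 3.** *We have $(\beta,h)=Q(h)$ and*

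$$
J+\mu_0\,(\beta/a,h)=\mu_0\,Q(G,h)+\mu_0\,(\psi,\beta)-(\mathcal F\psi,m\beta). \tag{3.3}
$$

*Proof.* Both $h$ and $G$ are $Q$-orthogonal to $H_0^1(\Omega)$. Therefore $(\beta,h)=Q(N,h)=Q(h)$ and $(G,\beta)=Q(G,N)=Q(G,h)$. Since $e-G\in H_0^1(\Omega)$, we also have $(e-G,\beta)=(\mathcal Fe,N_0)=(\beta/a,N-h)$. Thus

$$
(e,\beta)-(\beta/a,N)=Q(G,h)-(\beta/a,h).
$$

By (2.1), $e+\psi=(S/\mu)(D)\beta$ in $\Omega$, so $V=\mathcal F\psi$ in $\Omega$. Hence

$$
J=\mu_0\,(e+\psi,\beta)-\mu_0\,(\beta/a,N)-(\mathcal F\psi,m\beta).
$$

Combining the last two displays proves (3.3). ∎

**Theorem 4.** *The uniform density is not resonant. For every $a$, the density $a^t$ is resonant for at most countably many $t\in\mathbb R$.*

*Proof.* Let $a\equiv1$, and suppose that $e$ is a real resonant eigenvector with eigenvalue $\omega$. Then $\beta\ne0$ and $\omega\|\beta\|^2=\int k|\hat\beta|^2$, so $\omega=k(\kappa)$ for some $\kappa>0$. With $m=1$, identity (3.3) reads

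$$
\int(S-1)(X-1)|\hat\beta|^2+\mu_0\,Q(h)=0 .
$$

Both $S$ and $X$ decrease strictly in $|\xi|$ and equal $1$ at $|\xi|=\kappa$. So $(S-1)(X-1)>0$ almost everywhere, a contradiction.

Now apply (F2) to $A_t=\mathcal F^*a^t\mathcal F$. Along a positive eigenvalue branch with unit eigenvector $\varphi$,

$$
|\omega'|=\Big|\int_\Omega(\log a)\,a^t\,|\mathcal F\varphi|^2\Big|\le\|\log a\|_\infty\,\omega .
$$

A branch therefore has a finite positive limit at any finite endpoint. By (F2), it continues analytically to all of $\mathbb R$, together with its eigenprojection. Every branch passes through $t=0$, so there are countably many distinct branches, with finite-rank projections $\Pi_j(t)$.

Outside the countable set of crossings, the ranges of the $\Pi_j(t)$ are exactly the eigenspaces for positive eigenvalues. By the first part, $\mathcal B$ is injective on the range of $\Pi_j(0)$. By analyticity, it is injective on the range of $\Pi_j(t)$ outside a discrete set of $t$. Taking the union over $j$ completes the proof. ∎

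## 4. Error Analysis

We obtain a rate in two situations.

**(U)** The density is uniform, $a\equiv1$.

**(N)** Assumption (A2) holds, $\partial\Omega$ is smooth, and for some $x_0\in\mathbb R^d$,

$$
2p+(x-x_0)\cdot\nabla\log a(x)>0\qquad\text{on }\overline\Omega. \tag{4.1}
$$

**Remark 1.** At high frequency, $A$ behaves like an operator with symbol $a(x)|\xi|^{-2p}$. Its rays are those of a medium with refractive index $a^{1/(2p)}$, and for radial $a$, (4.1) is the Herglotz condition for that medium. This picture motivates the proofs but is not used in them.

### 4.1. Observability from the Boundary

**Lemma 5.** *Assume (U) or (N). For all sufficiently small $\omega>0$ and all $e\in\mathcal H$,*

$$
\|e\|_{\mathcal H}\le C\,\omega^{-1-1/p}\big(\|(A-\omega)e\|_{\mathcal H}+\|\mathcal Be\|_P\big). \tag{4.2}
$$

*Proof.* It suffices to treat real $e$. Let $\delta\in(0,1)$, and suppose that (4.2) fails with $C=1/\delta$ for arbitrarily small $\omega=k(\kappa)\asymp\kappa^{-2p}$. We use the notation of Section 3.2 and derive a contradiction for small $\delta$. Constants below are independent of $\delta$ and $\kappa$.

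**Step 1: Common estimates.** We have $\|\psi\|_{\mathcal H}\le C\delta\kappa^{-2}\|e\|_{\mathcal H}$, so $\|\beta\|^2\asymp\langle Ae,e\rangle\asymp\omega\|e\|_{\mathcal H}^2$. Normalize $\|\beta\|=1$. Then

$$
\|e\|_{\mathcal H}\asymp\kappa^p,\qquad\|\psi\|_{\mathcal H}\le C\delta\kappa^{p-2},\qquad\|\mathcal Be\|_P\le C\delta\kappa^{-2}. \tag{4.3}
$$

Moreover $\|\beta\|_{H^p(\Omega)}\le C\kappa^p$, and $\|\beta\|_{-p}\asymp\|Ae\|_{\mathcal H}\le C\kappa^{-p}$ by (2.1). Interpolation gives

$$
\|\beta\|_{H^s(\Omega)}\le C\kappa^s,\qquad\|\beta\|_{-s}\le C\kappa^{-s}\qquad(0\le s\le p). \tag{4.4}
$$

Extend $a$ to a smooth positive function on $\mathbb R^d$ that is constant outside a ball. Let $m(x)$ be the value of $X$ on the sphere where $S=1/a(x)$. In case (U) we take $a=m=1$ everywhere.

In case (N), use the variable $\zeta=\xi/\kappa$. By (A2) and dominated convergence, as $\kappa\to\infty$,

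$$
S\to|\zeta|^{-2p},\qquad X\to|\zeta|^{-2}, \tag{4.5}
$$

uniformly with each derivative on every set $\{|\zeta|\ge c\}$, $c>0$. Thus $m$ is well defined for large $\kappa$, and $m\to a^{-1/p}$ with all derivatives.

Fix a small $\epsilon>0$, chosen before $\delta$. Take smooth radial functions $\chi_0,\chi_1\ge0$ of $\xi/(\epsilon\kappa)$ with $\chi_0^2+\chi_1^2=1$, where $\chi_0=1$ for $|\xi|\le\epsilon\kappa$ and $\chi_0=0$ for $|\xi|\ge2\epsilon\kappa$. Put

$$
Z^2=\int\chi_0^2\,SX\,|\hat\beta|^2,\qquad\Theta=\kappa\,(1+|\xi|^2)^{-1/2}.
$$

We have $S\ge c\Theta^{2p}$ and $X\ge c\Theta^2$ everywhere, with matching upper bounds for $|\xi|\ge1$. Splitting into low and high frequencies gives

$$
\|\beta\|_{-p-2}\le C(\kappa^{-p-1}Z+\kappa^{-p-2}).
$$

Together with (4.3) and (4.4), this bounds the three terms on the right of (3.3):

$$
\mu_0|Q(G,h)|\le C\delta\,Q(h)^{1/2},\qquad\mu_0|(\psi,\beta)|\le C\delta\,(\kappa^{-1}Z+\kappa^{-2}),\qquad|(\mathcal F\psi,m\beta)|\le C\delta\kappa^{-2}.
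$$

Since $\mu_0\asymp\kappa^2$, we conclude that

$$
J+\mu_0\,(\beta/a,h)\le C\delta\,\big(Z^2+\mu_0Q(h)+\kappa^{-2}\big). \tag{4.6}
$$

**Step 2: Case (U).** Here $J=\int(S-1)(X-1)|\hat\beta|^2$, with a nonnegative integrand. For small $\epsilon$ and large $\kappa$ we have $S,X\ge2$ on the support of $\chi_0$. Hence $J\ge Z^2/4$.

Integration along rays shows that, for every $r>0$,

$$
\int_{|\xi|=r}|\hat\beta|^2\le2\|\hat\beta\|\,\|\nabla\hat\beta\|\le2\sup_\Omega|x| .
$$

So at least half of the mass of $|\hat\beta|^2$ lies in $\{\,||\xi|-\kappa|\ge c\,\}$, for a fixed $c>0$. On that set $|S-1|$ and $|X-1|$ are at least $c'/\kappa$, by (A1). Thus $J\ge c\kappa^{-2}$.

Since $(\beta,h)=Q(h)$, the left side of (4.6) is at least $c(Z^2+\mu_0Q(h)+\kappa^{-2})$. This is impossible for small $\delta$.

**Step 3: Case (N), the trace of $\beta$ is small.** The appendix proves that, for a suitable $\epsilon$,

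$$
J+\mu_0\,(\beta/a,h)\ge c\,\big(Z^2+\|W\|^2+\mu_0Q(h)\big)-C\kappa^{-2}. \tag{4.7}
$$

For small $\delta$, (4.6) and (4.7) give $Z+\|W\|\le C/\kappa$.

By (4.4), the function $W=\mu_0N-m\beta$ has $H^2$ norm $O(\kappa^2)$ on each side of $\partial\Omega$. Its two traces differ by $m\beta$, because $N\in H^2(\mathbb R^d)$. Apply the trace inequality $\|W\|_{L^2(\partial\Omega)}\le C\|W\|_{L^2}^{3/4}\|W\|_{H^2}^{1/4}$ on both sides. The interior trace of $\beta$ then satisfies

$$
\|\beta\|_{L^2(\partial\Omega)}\le C\kappa^{-1/4}. \tag{4.8}
$$

**Step 4: Case (N), a dilation identity.** Translate so that $x_0=0$, and let $\nu$ be the outer normal. In $\Omega$ we have $S(D)\beta=\beta/a+\mathcal F\psi$. Integrating by parts, first in $\xi$ and then in $x$, gives

$$
\begin{aligned}
-\int(\xi\cdot\nabla S)\,|\hat\beta|^2&=\big((d+2x\cdot\nabla)S(D)\beta,\ \beta\big)\\
&=\int_{\partial\Omega}(x\cdot\nu)\frac{\beta^2}a-\int_\Omega(x\cdot\nabla\log a)\frac{\beta^2}a+\big((d+2x\cdot\nabla)\mathcal F\psi,\ \beta\big).
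\end{aligned}
$$

There is no contribution from $\xi=0$, since monotonicity and integrability imply $r^dk(r)\to0$ as $r\to0$. The boundary integral tends to zero by (4.8). The last term is at most $C\|\psi\|_{\mathcal H}\|\beta\|_{1-p}\le C/\kappa$ in absolute value.

On the left, $-rk'/k$ is nonnegative, and it tends to $2p$ as $r\to\infty$ by (4.5). For each fixed $L$ and large $\kappa$, we have $\int_{|\xi|\le L}S|\hat\beta|^2\le Z^2\to0$. Finally,

$$
\int S|\hat\beta|^2=\int_\Omega\frac{\beta^2}a+(\mathcal F\psi,\beta)=\int_\Omega\frac{\beta^2}a+o(1).
$$

The left side of the dilation identity is therefore at least $2p\int_\Omega\beta^2/a-o(1)$. Hence

$$
\int_\Omega(2p+x\cdot\nabla\log a)\,\frac{\beta^2}a\le o(1),
$$

which contradicts (4.1) and $\|\beta\|=1$. ∎

### 4.2. Error Estimation

**Theorem 6.** *Assume either (U), or (N) with $a$ not resonant. Then, for all $\|u\|_{\mathcal H}\le1$ and $n\ge1$,*

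$$
\mathcal E_n+I_{GP}(n)\le C\,n^{-\frac p{2p+2}} .
$$

*Proof.* By Theorems 2 and 4, the spectrum of $T$ meets the unit circle only at $1$. Let $(e^{i\alpha}-T)z=r$ with $\alpha>0$ small, and put $M=\omega^{-1-1/p}$, where $\omega=\frac2\eta\sin\frac\alpha2$. Estimates (3.1), (4.2) and (3.2) give

$$
\|z\|_{\mathcal H}\le CM\,(\|r\|_{\mathcal H}+\|\mathcal Be\|_P)\le CM\,\big(\|r\|_{\mathcal H}+\|r\|_{\mathcal H}^{1/2}\|z\|_{\mathcal H}^{1/2}\big).
$$

Thus $\|(e^{i\alpha}-T)^{-1}\|\le CM^2\le C|\alpha|^{-2-2/p}$. Negative $\alpha$ follow by conjugation. Now apply (F1) and (2.4). ∎

## 5. Lower Error Bounds

### 5.1. Slow Modes

An approximate eigenvector with a small trace keeps oscillating for a long time.

**Lemma 7.** *Let $0<\omega_j\to0$ and $0<\varepsilon_j=o(\omega_j)$. Suppose that real unit vectors $\varphi_j\in\mathcal H$ and real $\mathsf g_j\in P$ satisfy*

$$
\|\mathcal B\varphi_j\|_P+\|\mathsf g_j\|_P\le\varepsilon_j,\qquad\|(A^2-\omega_j^2)\varphi_j-\omega_j\mathcal B^*\mathsf g_j\|_{\mathcal H}\le\omega_j\varepsilon_j^2 .
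$$

*Then, for large $j$, there is $n_j\asymp\varepsilon_j^{-2}$ such that $\|\mathcal Fu_{n_j}-f\|^2\ge c\,\omega_j$ whenever $\|u-\varphi_j\|_{\mathcal H}\le\frac1{10}$.*

*Proof.* We drop the index $j$. Applying $(A+\omega)^{-1}$ to the hypothesis gives $\|(A-\omega)\varphi\|_{\mathcal H}=o(\omega)$. Define a small $\alpha>0$ by $2\sin\frac\alpha2=\eta\omega$, and set

$$
\tilde z_n=-\Big(\cos(n\alpha)\,\varphi,\ \ \omega^{-1}\sin\big((n-\tfrac12)\alpha\big)\,A\varphi\Big).
$$

Substitution into (2.2) shows that $\tilde z_{n+1}=T\tilde z_n+(\eta\mathcal B^*\mathsf g'_n+\eta r_n,\,0)$, with $\|\mathsf g'_n\|_P\le\varepsilon$ and $\|r_n\|_{\mathcal H}\le\varepsilon^2$. Also $\|z_0-\tilde z_0\|_{\mathcal H}\le\frac1{10}+o(1)$.

By linearity we may estimate the contributions separately. We use (2.3) for the boundary forcing and power-boundedness for the other two. This gives

$$
\|z_n-\tilde z_n\|_{\mathcal H}\le\sqrt{9/7}\,\big(\tfrac1{10}+o(1)\big)+C\,(\varepsilon\sqrt n+\varepsilon^2n)\le\tfrac15
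$$

for $n\le2c_1\varepsilon^{-2}$, where $c_1>0$ is small and fixed.

Since $\alpha\to0$ and $\alpha\varepsilon^{-2}\to\infty$, some integer $n\in[c_1\varepsilon^{-2},2c_1\varepsilon^{-2}]$ has $\cos n\alpha\ge0.95$. For this $n$ we have $\|e_n+\varphi\|_{\mathcal H}\le\frac14$, so $|\langle Ae_n,\varphi\rangle|\ge\omega/2$. Also $\langle A\varphi,\varphi\rangle\le2\omega$. The Cauchy–Schwarz inequality yields

$$
\int_\Omega a\,|\mathcal Fe_n|^2=\langle Ae_n,e_n\rangle\ge\omega/8 .\qquad∎
$$

### 5.2. Trapping Densities

**Theorem 8.** *Assume (A2). Suppose that $\Omega$ contains a ball $B(x_0,R)$ on which $a$ depends only on $r=|x-x_0|$, and that $r^{2p}a(r)$ fails to be nondecreasing on $(0,R)$. Then*

$$
\limsup_{n\to\infty}\ (\log n)^{2p}\sup_{\|u\|_{\mathcal H}\le1}\mathcal E_n>0. \tag{5.1}
$$

*Moreover, for all $u$ in a residual subset of $C^\infty(\overline\Omega)$,*

$$
\limsup_{n\to\infty}\ n^s\,\|u_n-u\|_{L^2(\Omega)}=\infty\qquad\text{for every }s>0. \tag{5.2}
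$$

*Proof.* Take $x_0=0$ and write $B_R=B(0,R)$. After decreasing $R$, we may assume that

$$
H:=\max_{[0,R]}r^{2p}a(r)>R^{2p}a(R).
$$

The maximum is attained at some $r_0\in(0,R)$.

**Step 1: A mode of high angular frequency.** Let $Y$ be a real spherical harmonic of large degree $\ell$ with unit $L^2$ norm, so that $c\le\|Y\|_\infty\le\ell^C$. Let $\omega=\omega_\ell$ be the maximum of

$$
\int k|\hat\beta|^2\Big/\int\frac{\beta^2}a
$$

over nonzero real $\beta=\phi(r)Y\in L^2(B_R)$. The numerator is a compact quadratic form, so the maximum is attained and $\omega_\ell\to0$. A maximizer satisfies

$$
\omega\beta=a\,k(D)\beta\qquad\text{in }B_R. \tag{5.3}
$$

By (A2), $k$ is a convex function of $r^2$. Jensen's inequality gives $\int k|\hat\beta|^2\ge k(\|\nabla\beta\|)$ for test functions with $\|\beta\|=1$. A fixed smooth profile supported in $|r-r_0|\le\epsilon$ has $\|\nabla\beta\|\le\ell/(r_0-\epsilon)+O(1)$. Letting $\ell\to\infty$ and then $\epsilon\to0$, we obtain

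$$
\omega_\ell\ge(H-o(1))\,\ell^{-2p}. \tag{5.4}
$$

Normalize the maximizer by $\int\beta^2/a=\omega$. By (2.1), $\varphi=\omega^{-1}\mathcal F^*\beta$ is then a unit vector of $\mathcal H$. Since $k\in L^1(\mathbb R^d)$, (5.3) and (5.4) also give $\sup|\phi|\le\ell^C$.

**Step 2: Exponential localization.** Choose $r_1\in(0,R)$ and $\delta\in(0,1)$ such that

$$
\max_{[r_1,R]}r^{2p}a(r)<(1-\delta^2)^pH .
$$

Put $M=\sup_{0<r<R}r^{\delta\ell}|\phi(r)|$.

By (F3), the heat semigroup preserves positivity of the profiles $\phi$. By (A2), the operators $k(D)$ and $(k/\mu)(D)$ are integrals of this semigroup against nonnegative weights. These weights are bounded by $t^{p-1}/\Gamma(p)$ and $t^p/\Gamma(p+1)$, respectively. On profiles, the two operators are therefore dominated by $(-\Delta)^{-p}$ and $(-\Delta)^{-p-1}$.

Apply (F3) with $s=(1+\delta)\ell$. For all $r>0$, the profiles of $k(D)\beta$ and $(k/\mu)(D)\beta$ are bounded in absolute value by

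$$
(1+o(1))\,\big((1-\delta^2)\ell^2\big)^{-q}\,M\,r^{2q-\delta\ell},\qquad\text{with }q=p\text{ and }q=p+1\text{, respectively.} \tag{5.5}
$$

By (5.3)–(5.5), there is a fixed $q_0<1$ such that $r^{\delta\ell}|\phi(r)|\le q_0M$ on $[r_1,R)$ for large $\ell$. The supremum defining $M$ may thus be taken over $r\le r_1$, and so $M\le\ell^Cr_1^{\delta\ell}$. Using (5.5) again,

$$
|\varphi|+|\mathcal F\varphi|\le\ell^C(r_1/R)^{\delta\ell}\qquad\text{on }\overline\Omega\setminus B_R .
$$

By (5.3), $(A-\omega)\varphi=\mathcal F^*(1_{\Omega\setminus B_R}\,a\mathcal F\varphi)$, which is exponentially small in $\ell$. The trace $\mathcal B\varphi$ is exponentially small in $L^2(\partial\Omega)$. It is bounded in $H^1(\partial\Omega)$, because $\mathcal H$ embeds in $C^1(\overline\Omega)$. By interpolation it is exponentially small in $P$.

Lemma 7 now applies with $\mathsf g_\ell=0$ and $\varepsilon_\ell=e^{-c\ell}$, for a small $c>0$. Since $\log n_\ell\asymp\ell$, (5.4) gives (5.1).

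**Step 3: Smooth solutions.** Let $u^{(\ell)}$ be the part of $\omega^{-1}(k/\mu)(D)\beta$ with frequencies $|\xi|\le L\ell$. For a large fixed $L$,

$$
\|u^{(\ell)}-\varphi\|_{\mathcal H}^2\le\omega^{-2}k(L\ell)\,\|\beta\|^2\le CL^{-2p}\le\tfrac1{100}.
$$

By Cauchy–Schwarz, the Fourier transform of $u^{(\ell)}$ has $L^1$ norm at most $\|\rho\|_{L^1(\mathbb R^d)}^{1/2}$. Hence $\|u^{(\ell)}\|_{C^j}\le C_j\ell^j$ for every $j$.

For $u=u^{(\ell)}$, Lemma 7 and interpolation between $L^2(\Omega)$ and $H^{p+2}(\Omega)$ give

$$
c\,\ell^{-p}\le\|e_{n_\ell}\|_{H^2(\Omega)}\le C\,\|e_{n_\ell}\|^{p/(p+2)} .
$$

Thus $\|e_{n_\ell}\|\ge c\,\ell^{-p-2}$, while $n_\ell$ grows exponentially in $\ell$. For each $s>0$, the linear maps $u\mapsto n^se_n$ from the Fréchet space $C^\infty(\overline\Omega)$ to $L^2(\Omega)$ are therefore not equicontinuous. By the Banach–Steinhaus theorem, they are pointwise unbounded on a residual set. Intersecting these sets over $s=1,\frac12,\frac13,\dots$ proves (5.2). ∎

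### 5.3. Sharpness of the Exponent and the Threshold

**Theorem 9.** *If $\Omega$ is a ball and $a$ is radial, for instance uniform, then*

$$
\limsup_{n\to\infty}\ n^{1/2}\sup_{\|u\|_{\mathcal H}\le1}\mathcal E_n=\infty .
$$

*Proof.* The radial functions in $\mathcal H$ form an invariant subspace of $A$ that contains $\mathcal B^*1$. Within it, the orthogonal complement $\mathcal H_0$ of $\mathcal B^*1$ consists of the radial functions with zero trace.

The compression of $A^2$ to $\mathcal H_0$ is compact and nonnegative. It is injective by uniqueness for the Dirichlet problem. Hence there are real orthonormal $\varphi_j\in\mathcal H_0$, numbers $0<\omega_j\to0$ and scalars $t_j$ with

$$
(A^2-\omega_j^2)\varphi_j=t_j\,\mathcal B^*1 .
$$

Let $\psi_0$ be the smooth solution of $\mathcal F\psi_0=0$, $\mathcal B\psi_0=1$. Pairing with $\psi_0$ gives $t_j\|1\|_P^2=-\omega_j^2\langle\varphi_j,\psi_0\rangle$. This is $o(\omega_j^2)$ by Bessel's inequality.

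Apply Lemma 7 with the constant function $\mathsf g_j=t_j/\omega_j$ and with $\varepsilon_j=\|\mathsf g_j\|_P+\omega_j^2$. For $u=\varphi_j$ we obtain $n_j^{1/2}\mathcal E_{n_j}\ge c\,\omega_j/\varepsilon_j\to\infty$. ∎

For Gaussian sampling, Theorems 4, 6 and 8 combine as follows.

**Theorem 10.** *Assume (A1) and (A2). Let $\Omega$ be the unit ball and $a(x)=e^{-\gamma|x|^2/2}$ with $\gamma\ge0$. There is an at most countable set $\Sigma\subset(0,\infty)$ with the following properties.*

1. *If $\gamma\notin\Sigma$, then $I_{GP}(n)\to0$ uniformly for $\|u\|_{\mathcal H}\le1$.*
2. *If $\gamma<2p$ and $\gamma\notin\Sigma$, then $\mathcal E_n+I_{GP}(n)\le C_\gamma\,n^{-p/(2p+2)}$ for $\|u\|_{\mathcal H}\le1$.*
3. *If $\gamma>2p$, then the lower bounds (5.1) and (5.2) hold.*

**Remark 2.** By (2.4), the lower bounds for $\mathcal E_n$ also hold for $I_{GP}(n)$. Since $2p>d$, the exponent in Theorem 6 exceeds $\frac12-\frac1{d+2}$. By Theorem 9, it is within $\frac1{d+2}$ of the optimal exponent on a ball. The constants may depend on $d$.

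**Remark 3.** Trapping requires only a steep drop in the density, and the drop can be small. In every domain there are smooth densities, arbitrarily close to $1$ in the supremum norm, to which Theorem 8 applies.

**Remark 4.** The effect is specific to the last iterate of the inf–sup method, which is what the algorithm of [6] returns. Gradient descent on the least-squares loss gives $e_n=(I-\eta A-\eta\mathcal B^*\mathcal B)^ne_0$, so $\mathcal E_n\le C/n$ for every $a$ by the spectral theorem. Averaging also removes the effect. The mean $\bar z_n$ of $z_0,\dots,z_{n-1}$ satisfies $(T-I)\bar z_n=(z_n-z_0)/n$, so the proof of Lemma 1 gives it the classical $O(1/n)$ gap.

## 6. Discussion and Outlook

In the regime studied here, boundary damping alone trains an inf–sup network at an algebraic rate under uniform sampling. No regularization, averaging or preconditioning is needed. This supplies an estimate for the term $I_{GP}$ in the decomposition of [6].

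The same mechanism limits the use of nonuniform sampling. A radial density that anywhere falls off faster than $r^{-2p}$ retains errors of angular frequency $\ell$ for exponentially many steps in $\ell$.

The analysis assumes exact gradients, fixed hidden layers, a stationary kernel and a dual network matched to the operator. It does not cover the deep networks, the RMSprop optimizer or the parabolic problems in the experiments of [6].

Within our setting, several questions remain open. We have not determined the exact exponent between $p/(2p+2)$ and $1/2$, the rate at $\gamma=2p$, or an upper bound matching (5.1). We also do not know whether resonant densities exist.

## Appendix A. Proof of Estimate (4.7)

We work in case (N), with the notation of the proof of Lemma 5 and with $\kappa$ large. Write $J=J_0+J_1$, where $J_i=\int\chi_i^2\,\hat V\,\overline{\hat W}$.

**Low frequencies.** Put $\Upsilon=1+S/X+X/S$. We claim that, for $b\in\{1/a,\,m\}$,

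$$
\int\chi_0^2\,\Upsilon\,|\widehat{b\beta}|^2\le\Lambda^2:=C_0\,\epsilon^4Z^2+C_\epsilon\,\kappa^{-2}, \tag{A.1}
$$

where $C_0$ is independent of $\epsilon$.

On $|\xi|\le1$, the integral of $\Upsilon$ is $O(\kappa^{2p-2})$, and $|\widehat{b\beta}|\le C\|\beta\|_{-p}\le C\kappa^{-p}$. This region contributes $O(\kappa^{-2})$.

On the support of $\chi_0$ we have $\Theta\ge1/(3\epsilon)$, and there $\Upsilon\le C\Theta^{2p-2}$ for $|\xi|\ge1$. The remaining contribution is thus at most

$$
C\kappa^{2p-2}\|\chi_0(D)(b\beta)\|_{1-p}^2\le C\kappa^{2p-2}\Big(\|\chi_0(D)\beta\|_{1-p}^2+\|[\chi_0(D),b]\beta\|_{1-p}^2\Big).
$$

The first term is $C\int\chi_0^2\Theta^{2p-2}|\hat\beta|^2\le C_0\epsilon^4Z^2$.

For the second, $b$ is a constant plus a function $b_0$ that stays in a bounded subset of $C_c^\infty$. The commutator has Fourier kernel proportional to $(\chi_0(\xi)-\chi_0(\xi'))\,\hat b_0(\xi-\xi')$, and $\chi_0$ has Lipschitz constant $C_\epsilon/\kappa$. By the inequalities of Peetre and Young, its norm on $H^{1-p}$ is at most $C_\epsilon/\kappa$. Since $\|\beta\|_{1-p}\le C\kappa^{1-p}$, this proves (A.1).

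Expand $J_0$ and apply Cauchy–Schwarz with the weights $S/X$, $X/S$ and $1$. After fixing $\epsilon$ small enough, we obtain

$$
J_0\ge Z^2-2Z\Lambda-\Lambda^2\ge\tfrac12Z^2-C\kappa^{-2}.
$$

We have $X\le CS$ for $1\le|\xi|\le2\epsilon\kappa$. Since $\mu^{-2}$ is locally integrable and $p\ge3$, we also have $\int_{|\xi|\le1}X^2|\hat\beta|^2\le C\kappa^{4-2p}\le C\kappa^{-2}$. Together with (A.1), these bounds give $\|\chi_0(D)W\|^2\le C(Z^2+\kappa^{-2})$. Hence

$$
J_0\ge c\,\big(Z^2+\|\chi_0(D)W\|^2\big)-C\kappa^{-2}. \tag{A.2}
$$

**High frequencies.** For $|\zeta|\ge\epsilon/2$, consider the symbol

$$
q(x,\zeta)=\frac{S-1/a(x)}{X-m(x)} .
$$

By the definition of $m$, the numerator and the denominator vanish on the same sphere. For bounded $\zeta$, the symbol is therefore a ratio of divided differences of $S$ and $X$ in the radial variable. By (4.5), both divided differences are uniformly smooth and uniformly negative. For large $\zeta$, the numerator and the denominator are themselves uniformly negative.

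It follows that $q\ge c>0$, with each derivative bounded uniformly in $\kappa$. Extend $q$ to all $\zeta$ with the same properties, leaving it unchanged for $|\zeta|\ge\epsilon$.

Since $\chi_1(S-1/a)=q\,\chi_1(X-m)$, applying (F4) with $\hbar=1/\kappa$ gives

$$
\chi_1(D)V=\operatorname{Op}(q)\,\chi_1(D)W+O_{L^2}(\kappa^{-1}).
$$

The positivity statement in (F4) then yields

$$
J_1\ge c\,\|\chi_1(D)W\|^2-C\kappa^{-2}. \tag{A.3}
$$

**The term containing $h$.** Local integrability of $\mu^{-2}$ and the compact support of $\beta$ give $\|N\|\le C\|\beta\|_{-2}$. Duality and $H^2$ regularity for the Dirichlet problem give $\|N_0\|\le C\|\beta\|_{-2}$. By (4.4),

$$
\|N_0\|+\|h\|\le C\kappa^{-2}.
$$

Since $\mathcal Fh=0$ in $\Omega$, we have $\mathcal F(h/a)=-2\nabla(1/a)\cdot\nabla h-h\,\Delta(1/a)$ there. Therefore

$$
\begin{aligned}
(\beta/a,h)=Q(N,h/a)&=Q(h,h/a)+\int_\Omega N_0\,\mathcal F(h/a)\\
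&\ge c\,Q(h)-C\kappa^{-2}\big(Q(h)^{1/2}+\kappa^{-2}\big)\ \ge\ \tfrac c2\,Q(h)-C\kappa^{-4}.
\end{aligned}
$$

Multiplying by $\mu_0\asymp\kappa^2$ and adding (A.2) and (A.3) proves (4.7). ∎
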